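# Optimal power and practical aspects of testing normality in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much power is lost in testing normality in a Hilbert space because the null mean and covariance operator are unspecified. The loss vanishes as the sample size $n$ grows, uniformly in the dimension and in the alternative. For every distribution, there is a test of exact size $\alpha$ under all Gaussian distributions whose power is within $C(\log n)^3/\sqrt{n\alpha}$ of the Neyman–Pearson power for the least favorable single Gaussian. The constant is absolute, and the exponent $1/2$ is best possible. Over local alternatives, the whole power function of any test of one specified Gaussian is asymptotically matched by a single exact test of normality that uses a vanishing fraction of extra observations. A distribution that is singular to each Gaussian can be distinguished from all of them, without error, by three observations. We also give an exact calibration of kernel statistics with a dimension-free power guarantee.

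## 1 Introduction

Given independent observations $Y_1,\dots,Y_n$ from a distribution $P$, a test of normality decides whether $P$ belongs to the family $\mathcal N$ of all Gaussian distributions. Classical procedures in a Euclidean space include those of Shapiro and Wilk [21], Mardia [19], and Epps and Pulley [8]. In a Hilbert space, Kellner and Celisse [14] proposed the maximum mean discrepancy (MMD) between the empirical distribution and the fitted Gaussian. Makigusa and Naito [18] derived its limit distributions under fixed and local alternatives. They also applied it to high-dimension low-sample size data, with as few as $16$ observations in dimension $12533$.

However, the theory in [18] holds the space and the covariance fixed as $n\to\infty$, so it does not tell us what can be achieved for such data. High-dimensional studies such as [4, 11] treat particular statistics under restrictions on the dimension, the covariance or the alternative. The basic difficulty is that the null hypothesis has $d(d+3)/2$ nuisance parameters in dimension $d$. When $d\ge n$, the fitted Gaussian is singular to a nondegenerate true one. Moreover, in a family this large, a mixture of null distributions can be much harder to rule out than any single member (see Remark 2).

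Our aim is to show that the nuisance parameters nevertheless cost nothing, in the following senses.

1. Against every alternative in every dimension, an exact test of normality attains the Neyman–Pearson power for the least favorable single Gaussian, up to $O(n^{-1/2}\log^3n)$ (Theorem 1). The rate is optimal up to the logarithm (Proposition 1).
2. On a shrinking neighborhood of a Gaussian $G$, among alternatives with the same mean and covariance, the power function of any test of $P=G$ is asymptotically matched by one exact test of normality with $n(1+o(1))$ observations (Theorem 2).
3. If $P$ is singular to each Gaussian separately, three observations separate it from all of them at once (Theorem 3).

The main tool for the first two results is an inequality of Efron–Stein type [7] for the conditional expectation given the sample mean and covariance. Its constants do not depend on the dimension (Lemma 1).

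The tests we use condition on the sufficient statistic, which is a classical device [1, 15]. For a fixed finite dimension and regular problems, their first-order equivalence to unconditional tests is known [16, 20]. Efficient tests with nuisance parameters in a fixed locally asymptotically normal model are treated in [5]. To our knowledge, no earlier result gives the optimal power uniformly in the dimension and the alternative.

The closest dimension-free results concern quantum states. Girardi et al. [9] analyzed a three-copy rotation test locally around the pure Gaussian states. Testers whose number of copies does not depend on the number of modes were then obtained in [3, 12, 24], and [24] also treats tolerant testing with larger blocks. Applied to the square root of a density, these results give the order of magnitude of the sample size in our problem (Remark 1). They control an inner product of wave functions, which does not determine the power of a test. Lemma 3 is a variant of them, and we claim no novelty for it. Earlier stability bounds for the underlying Kac–Bernstein characterization, in other metrics and with dimension-dependent constants, are in [17].

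Section 2 introduces rotation tests, and Section 3 states the three theorems. Section 4 concerns the calibration of the MMD statistic. Section 5 concludes, and Section 6 contains the proofs.

## 2 Setting and the rotation test

Let $\mathcal H$ be a real separable Hilbert space, of finite or infinite dimension. The family $\mathcal N$ includes the degenerate Gaussian distributions. Fix $\alpha\in(0,1)$. A test is a Borel function $\varphi:\mathcal H^n\to[0,1]$, and $P^n\varphi$ denotes its expectation under the product measure $P^n$.

Let $\mathcal O_n$ be the group of orthogonal $n\times n$ matrices that fix $\mathbf 1=(1,\dots,1)^T$. It acts on $\mathcal H^n$ by $(Ry)_i=\sum_jR_{ij}y_j$, and this action preserves $G^n$ for every $G\in\mathcal N$. With $dR$ the Haar probability measure, put
$$
\Pi_nF(y)=\int_{\mathcal O_n}F(Ry)\,dR .
$$
The orbits are the level sets of the sample mean and covariance operator $(\widehat m,\widehat\Sigma)$. Thus, under normality, $\Pi_n$ is the conditional expectation given $(\widehat m,\widehat\Sigma)$.

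We call $\varphi$ a *rotation test* if $\Pi_n\varphi\equiv\alpha$. Such a test is exact:
$$
G^n\varphi=\alpha\qquad\text{for all }G\in\mathcal N.
$$
Define
$$
\beta_n(P)=\sup_{\Pi_n\varphi\equiv\alpha}P^n\varphi,\qquad
\beta_n(P|G)=\sup_{G^n\varphi\le\alpha}P^n\varphi,\qquad
\beta_n^*(P)=\inf_{G\in\mathcal N}\beta_n(P|G).
$$
Here $\beta_n(P|G)$ is the Neyman–Pearson power for two simple hypotheses. No level $\alpha$ test of normality, of any form, has power greater than $\beta_n^*(P)$ at $P$.

## 3 Optimal power

### 3.1 Preliminaries

For distributions $P$ and $Q$, put
$$
\rho(P,Q)=\int\sqrt{dP\,dQ},\qquad H(P,Q)^2=2-2\rho(P,Q),\qquad
h(P)^2=1-\sup_{G\in\mathcal N}\rho(P,G)^2 .
$$
Then $h(P)=1$ exactly when $P$ is singular to every Gaussian.

When $G=N(m_0,\Sigma_0)$ is fixed, $\mathbb E$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm under $G$ or its powers. Functions may be complex-valued. Let $L^2(G)=\bigoplus_{j\ge0}W_j$ be the Wiener chaos decomposition. Put $W_{\ge3}=\bigoplus_{j\ge3}W_j$, and let $K$ be the orthogonal projection onto $W_1\oplus W_2$.

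We use two standard facts (Chapters 4 and 5 of [13]). If $Y,Y'\sim G$ are jointly Gaussian with cross-covariance $r\Sigma_0$, then
$$
\mathbb E[f(Y')\mid Y]=r^jf(Y),\qquad f\in W_j. \tag{1}
$$
Also, by hypercontractivity,
$$
\|q\|_{L^p}\le(p-1)\|q\|,\qquad q\in W_1\oplus W_2,\quad p\ge2. \tag{2}
$$

Let $\mathcal A(G,\varepsilon)$ be the class of distributions that have the mean and covariance operator of $G$ and a density $1+f$ with respect to $G$, where $\|f\|\le\varepsilon$. The moment conditions say precisely that $f\in W_{\ge3}$.

### 3.2 Power under an arbitrary alternative

**Theorem 1.** There is an absolute constant $C$ such that, for every $\mathcal H$, every distribution $P$ on $\mathcal H$, every $n\ge3$ and every $\alpha\in(0,1)$,
$$
0\le\beta_n^*(P)-\beta_n(P)\le C\,\frac{(\log n)^3}{\sqrt{n\alpha}} .
$$

No moment, density or smoothness condition is imposed. Both $\mathcal H$ and $P$ may change with $n$ in any way. The following result shows that the power of $n$ cannot be improved, even on the line.

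**Proposition 1.** For each $\alpha$, there are distributions $P_n$ on $\mathbb R$ such that any tests $\varphi_n$ with $G^n\varphi_n=\alpha$ for all $G\in\mathcal N$ satisfy
$$
\liminf_{n\to\infty}\sqrt n\,\{\beta_n^*(P_n)-P_n^n\varphi_n\}\ge\frac{\log(1/\alpha)}{2\sqrt e}.
$$

**Remark 1.** For $n\ge3$ and an absolute constant $c_0>0$,
$$
1-\frac{1}{4\alpha}e^{-c_0nh(P)^2}\le\beta_n(P)\le\beta_n^*(P)\le\alpha+\sqrt n\,h(P). \tag{3}
$$
The first inequality is Step 1 in Section 6.2. The last holds because the total variation distance between $P^n$ and $G^n$ is at most $\{1-\rho(P,G)^{2n}\}^{1/2}$. Hence the required sample size has order $h(P)^{-2}$. This is the part that can also be deduced from [3, 12, 24]. Theorem 1 identifies the power itself, including the range $nh(P)^2\asymp1$.

### 3.3 Power under local alternatives

The best test in Theorem 1 is directed at one alternative. We now treat a whole neighborhood of alternatives simultaneously.

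**Theorem 2.** Let $G\in\mathcal N$, $\varepsilon>0$ and $N>n\ge1$. For every test $\varphi$ on $\mathcal H^n$ with $G^n\varphi\le\alpha$, there is a rotation test $\varphi^*$ on $\mathcal H^N$ such that
$$
P^N\varphi^*\ge P^n\varphi-4\left\{\frac{\varepsilon N}{\alpha^2(N-n)}\right\}^{1/3}
\qquad\text{for all }P\in\mathcal A(G,\varepsilon).
$$

For a class $\mathcal Q$ of alternatives, define the maximin powers $\beta_n(\mathcal Q)$ and $\beta_n(\mathcal Q|G)$ by replacing $P^n\varphi$ with $\inf_{P\in\mathcal Q}P^n\varphi$ in Section 2. Substitution in Theorem 2 gives the following.

**Corollary 1.** If $\mathcal Q\subset\mathcal A(G,\varepsilon)$, $0<\varepsilon\le1$ and $N=n+\lceil n\sqrt\varepsilon\,\rceil$, then
$$
\beta_n(\mathcal Q|G)-6\alpha^{-2/3}\varepsilon^{1/6}\le\beta_N(\mathcal Q)\le\beta_N(\mathcal Q|G).
$$

Thus, whenever $\varepsilon\to0$, minimax results for the simple hypothesis carry over to testing normality, including their constants. There is no condition on the size of $\mathcal Q$, and $n\varepsilon^2$ may diverge at any rate. In particular, the local alternatives $(1-n^{-1/2})G+n^{-1/2}Q$ of [18] are covered simultaneously for all $Q\in\mathcal A(G,\varepsilon\sqrt n)$.

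### 3.4 Singular alternatives

We finally keep the sample size fixed. In an infinite-dimensional space, this is the limiting form of the high-dimension low-sample size problem.

**Theorem 3.** For a distribution $P$ on $\mathcal H$, the following are equivalent.

(i) $P$ is singular to each $G\in\mathcal N$.

(ii) There is a Borel set $A\subset\mathcal H^3$ such that $P^3(A)=1$ and $G^3(A)=0$ for all $G\in\mathcal N$.

**Remark 2.** Theorems 1 and 3 fail if $\mathcal N$ is replaced by a general subfamily. Let $P=N(0,\Sigma)$, where $\Sigma$ has infinitely many positive eigenvalues $\lambda_j$ with eigenvectors $e_j$. Take as null hypothesis all $N(m,\Sigma)$ that are singular to $P$. Put
$$
m=\sum_j\xi_j\sqrt{\lambda_j/j}\,e_j,
$$
with independent standard normal $\xi_j$. Since $\sum_j\xi_j^2/j=\infty$ almost surely, $N(m,\Sigma)$ is almost surely a null distribution. Since $\sum_jj^{-2}<\infty$, Kakutani's theorem shows that the mixture of $N(m,\Sigma)^n$ is equivalent to $P^n$. Each simple null hypothesis can therefore be tested without error, but the composite one cannot, for any $n$. Starting the sum at a large index shows that no level $\alpha$ test has power above $\alpha$.

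## 4 Practical aspects

### 4.1 Practical form of the test statistic

For the Gaussian kernel $\exp(-\sigma\|x-y\|_{\mathcal H}^2)$, the statistic of [14, 18] depends only on the centered Gram matrix $\Gamma=(\langle Y_i-\widehat m,Y_j-\widehat m\rangle_{\mathcal H})_{i,j}$. With $V=I_n+2\sigma\Gamma/n$, the formula in Section 4.1 of [18] becomes
$$
\widehat\Delta^2=\frac1{n^2}\sum_{i,j}e^{-\sigma(\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij})}
-\frac{2}{n|V|^{1/2}}\sum_ie^{-\sigma(\Gamma V^{-1})_{ii}}+|2V-I_n|^{-1/2}.
$$
Rotating the sample replaces $\Gamma$ by $R\Gamma R^T$. Once $\Gamma$ is available, each rotated value costs $O(n^3)$ operations, whatever the dimension.

### 4.2 Calibration

Approximations based on a fixed dimension can be unreliable here. In Table 2 of [18], for $d=300$, $n=200$ and $\sigma=d^{-3/4}$, the recommended chi-squared approximation to the upper $1\%$ point is $0.98512$. This is below the simulated upper $10\%$ point, $0.98762$.

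Let $T$ be any real statistic, for example $n\widehat\Delta^2$ with a data-dependent $\sigma$. Draw $R_1,\dots,R_B$ independently from Haar measure on $\mathcal O_n$, where $\alpha(B+1)\ge1$, and put
$$
\widehat p=\frac{1+\#\{b:T(R_bY)\ge T(Y)\}}{B+1}.
$$
Under normality, $Y,R_1Y,\dots,R_BY$ are exchangeable, so $\mathbb P(\widehat p\le\alpha)\le\alpha$. The next result concerns the alternative.

**Proposition 2.** Let $Y\sim P^n$, where $P\in\mathcal A(G,\varepsilon)$ and $\varepsilon\le1/20$. For every $n$ and every $\mathcal H$, the chi-squared divergence of the law of $R_1Y$ from $G^n$ is at most $400\varepsilon^2$. Moreover, for every real $t$,
$$
\mathbb P(\widehat p>\alpha)\le P^n(T\le t)+\frac3\alpha\sqrt{G^n(T>t)} .
$$

The procedure uses no knowledge of $P$ or $G$. Along any sequence of such alternatives, it is consistent whenever some critical value based on the true mean and covariance would make both error probabilities vanish.

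## 5 Conclusion

The best attainable power in testing normality is asymptotically that of a problem with a simple null hypothesis, uniformly over all dimensions and alternatives. Among exact tests, the largest gap has order $n^{-1/2}$ up to logarithmic factors. The same principle holds for whole power functions over local alternatives, and for singular alternatives with three observations.

Like all most powerful tests, those in Theorems 1–3 depend on the alternatives at which they are aimed, although their validity does not. We have not determined the correct power of the logarithm in Theorem 1, and our proof of Theorem 3 gives no rate.

## 6 Proof

### 6.1 Lemmas for Theorems 1–3

Fix $G\in\mathcal N$. On $L^2(G^n)$, the operator $\Pi_n$ is an orthogonal projection. If $\Pi'$ is the average over a closed subgroup of $\mathcal O_n$, then $\Pi_n=\Pi_n\Pi'$. Taking disjoint blocks of $\ell$ observations, we obtain
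$$
\|\Pi_nu^{\otimes n}\|\le\|\Pi_\ell u^{\otimes\ell}\|^{\lfloor n/\ell\rfloor}\qquad\text{if }\|u\|=1. \tag{4}
$$
Let $\mathbb E_i$ and $K_i$ denote $\mathbb E$ and $K$ acting on the $i$th variable only.

**Lemma 1.** (a) For every $F\in L^2(G^n)$,
$$
\|\Pi_nF-\mathbb EF\|\le\Big(\sum_{i=1}^n\|K_iF\|^2\Big)^{1/2}
+15\Big(\frac1n\sum_{i=1}^n\|F-\mathbb E_iF\|^2\Big)^{1/2}.
$$
(b) If $f\in W_{\ge3}$ and $\|f\|\le1/20$, then $\|\Pi_n(1+f)^{\otimes n}-1\|\le20\|f\|$.

**Lemma 2.** Let $L$ be a probability density with respect to $G^n$. Every test with $\mathbb E\varphi\le\alpha$ satisfies
$$
\mathbb E[L(1-\varphi)]\ge\sup_{c\ge0}\{\mathbb E(L\wedge c)-\alpha c\},
$$
and there is a rotation test $\varphi'$ with
$$
\mathbb E[L(1-\varphi')]\le\mathbb E\sup_{c\ge0}\{\Pi_n(L\wedge c)-\alpha c\}\le\frac{\|\Pi_n\sqrt L\|^2}{4\alpha}.
$$

**Lemma 3.** Let $R\in\mathcal O_3$ satisfy $\kappa=\min_{i,j}|R_{ij}|>0$. For product distributions $\mathbf P=P_1\times P_2\times P_3$ and $\mathbf Q=Q_1\times Q_2\times Q_3$ on $\mathcal H^3$,
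$$
h(P_1)\le20\kappa^{-2}H(R\mathbf P,\mathbf Q),
$$
where $R\mathbf P$ is the image of $\mathbf P$ under $R$.

Fix an orthonormal basis of $\mathcal H$, and let $\pi_k$ project onto the span of its first $\min(k,\dim\mathcal H)$ vectors. Let $Z_k$ be standard Gaussian on $\pi_k\mathcal H$ and independent of $Y\sim P$. Write $P_{(k)}$ for the law of $\pi_kY+Z_k/k$, regarded as a distribution on $\pi_k\mathcal H$.

**Lemma 4.** We have $\beta_n(P)\ge\beta_n(P_{(k)})$ for every $k$, and
$$
h(P)\le\liminf_kh(P_{(k)}),\qquad\beta_n^*(P)\le\liminf_k\beta_n^*(P_{(k)}).
$$

### 6.2 Proof of Theorem 1

The first inequality is immediate. Below, $C$ is an absolute constant that may change from line to line.

By Lemma 4, we may assume that $\mathcal H=\mathbb R^d$ and that $P$ has a positive Lebesgue density. Then $\rho(P,N(m,\Sigma))\to0$ as $(m,\Sigma)$ leaves all compact sets of nondegenerate parameters. Indeed, along a subsequence, the Gaussian either gives vanishing mass to every ball or concentrates on slabs of vanishing width. Hence the affinity is maximized by some nondegenerate $G$.

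Put $\psi=\sqrt{dP/dG}$ and $h=h(P)$. Differentiating the affinity in the mean and the covariance gives $K\psi=0$. Since $\mathbb E\psi=\sqrt{1-h^2}$, we have
$$
K\psi=0,\qquad\|\psi-\mathbb E\psi\|=h,\qquad\|\psi-1\|\le\sqrt2\,h. \tag{5}
$$

*Step 1: distant alternatives.* Apply Lemma 3 to $R=\frac23\mathbf 1\mathbf 1^T-I_3$ and $\mathbf P=\mathbf Q=P^3$. For $\Psi=\psi^{\otimes3}$, it gives $\|\Psi-\Psi\circ R\|\ge h/180$. Therefore
$$
\|\Pi_3\Psi\|^2\le\|(\Psi+\Psi\circ R)/2\|^2\le1-(h/360)^2 .
$$
Now (4) and Lemma 2 prove the first inequality in (3). By Lemma 4, it holds for general $P$ as well.

Put $\lambda=\log n$ and $\omega=\max(3,c_0^{-1/2})\sqrt{\lambda/n}$. If $h>\omega$, then
$$
1-\beta_n(P)\le\min\{1,(4\alpha n)^{-1}\}\le(\alpha n)^{-1/2}.
$$
We may thus assume that $h\le\omega$. By enlarging $C$, we may also assume that $n$ exceeds any given absolute constant.

*Step 2: a Fourier representation.* Let $L=(\psi^2)^{\otimes n}$ and $u_t=\psi^{1+it}$ for real $t$, so that $\|u_t\|=1$. The characteristic function of the Cauchy distribution gives
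$$
x\wedge c=\int_{\mathbb R}x^{(1+it)/2}c^{(1-it)/2}\frac{dt}{\pi(1+t^2)},\qquad x,c>0.
$$
Hence, almost everywhere and simultaneously for all $c\ge0$,
$$
|\Pi_n(L\wedge c)-\mathbb E(L\wedge c)|\le\sqrt c\,D,\qquad
D=\int_{\mathbb R}|\Pi_nu_t^{\otimes n}-\mathbb Eu_t^{\otimes n}|\frac{dt}{\pi(1+t^2)}.
$$
For $c\le2/\alpha$, the first part of Lemma 2 yields
$$
\Pi_n(L\wedge c)-\alpha c\le1-\beta_n(P|G)+\sqrt{2/\alpha}\,D.
$$
For $c>2/\alpha$, the left side is at most $\sqrt c\,D-\alpha c/2\le D^2/(2\alpha)$. By the second part of Lemma 2,
$$
\beta_n(P|G)-\beta_n(P)\le\min\Big\{1,\sqrt{2/\alpha}\,\|D\|+\frac{\|D\|^2}{2\alpha}\Big\}\le\frac{2\|D\|}{\sqrt\alpha}.
$$
Put $\delta(t)=\|\Pi_nu_t^{\otimes n}-\mathbb Eu_t^{\otimes n}\|\le1$. By Minkowski's inequality, it suffices to prove
$$
\int_{\mathbb R}\frac{\delta(t)}{1+t^2}\,dt\le\frac{C\lambda^3}{\sqrt n}. \tag{6}
$$

*Step 3: two bounds for $\delta$.* Let $v(t)=\|Ku_t\|$ and $w(t)=\|u_t-\mathbb Eu_t\|$. Lemma 1(a) gives
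$$
\delta(t)\le\sqrt n\,v(t)+15w(t). \tag{7}
$$
Suppose that $\omega+4v(t)\le w(t)\le1/60$, and take $\ell=\lceil w(t)^{-2}\rceil\le1.001\,w(t)^{-2}$. Lemma 1(a) with $\ell$ observations gives
$$
\|\Pi_\ell u_t^{\otimes\ell}\|^2\le(1-w(t)^2)^\ell+\big(\sqrt\ell\,v(t)+15w(t)\big)^2\le e^{-1}+0.51^2<e^{-0.4}.
$$
By (4), $\delta(t)\le2e^{-nw(t)^2/6}$. Thus
$$
\delta(t)\le2/n\qquad\text{if }\ \omega+4v(t)\le w(t)\le1/60. \tag{8}
$$

*Step 4: the size of $v$.* Define
$$
s(t)=\min_{|z|=1}\|\psi(\psi^{it}-z)\|,\qquad M_\tau=\omega+\max_{|t|\le\tau}s(t).
$$
The function $s$ is continuous, even and subadditive, and $s(0)=0$. Since $\min_{|z|=1}\|u_t-z\|\le\sqrt2\,w(t)$, (5) gives
$$
w(t)\le s(t)+\omega,\qquad s(t)\le\sqrt2\,(w(t)+\omega). \tag{9}
$$

Put $b=\min(1,|\psi-1|)$. For $|r|\le1$, we have the pointwise bounds
$$
|\psi^{ir}-1|\le Cb,\qquad|u_r-\psi-ir(\psi-1)|\le Cb\,|\psi-1|. \tag{10}
$$
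They follow from Taylor's formula where $1/2\le\psi\le2$, and from $b\ge1/2$ and $\psi\le2|\psi-1|$ elsewhere. In particular, $s(r)\le C\omega$ for $|r|\le1$, so $s(t)\le C\omega(1+|t|)$. By (9), there is an absolute $c_1>0$ such that $w(t)\le1/60$ for $|t|\le\tau_0=c_1/\omega$. Since $n$ is large, $\tau_0\ge1$.

Let $q$ be a unit vector of $W_1\oplus W_2$, and take $p=2+\lambda$. Hölder's inequality, (2), (5) and $\omega\ge n^{-1/2}$ give
$$
\|qb\|\le p\,\|b\|^{1-2/p}\le C\lambda\omega .
$$
By duality and the Cauchy–Schwarz inequality,
$$
\|KF\|\le C\lambda\omega\|F'\|\qquad\text{whenever }|F|\le b|F'|. \tag{11}
$$
Since $K(\psi-1)=0$, (10) and (11) imply $\|K(u_r-\psi)\|\le C\lambda\omega^2$ for $|r|\le1$. With $z$ the minimizer in $s(t)$, write
$$
u_{t+r}-u_t=z(u_r-\psi)+(\psi^{ir}-1)(u_t-z\psi).
$$
Using (10) and (11) again, we get $|v(t+r)-v(t)|\le C\lambda\omega(\omega+s(t))$. Starting from $v(0)=0$ and taking at most $2\tau$ steps, we obtain
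$$
v(t)\le C\tau\lambda\omega M_\tau,\qquad|t|\le\tau,\quad\tau\ge1. \tag{12}
$$

*Step 5: integration.* We use a level-set argument in the spirit of Halász [10]. For $\eta\ge\omega$, let $E=\{|t|\le\tau:s(t)\le\eta\}$. We claim that its Lebesgue measure satisfies
$$
|E|\le12\tau\eta/M_\tau. \tag{13}
$$
By continuity, there are $t_j\in[0,\tau]$ with $s(t_j)=3j\eta$ for all integers $0\le j\le(M_\tau-\omega)/(3\eta)$. There are at least $M_\tau/(4\eta)$ such integers. Subadditivity gives $|s-3j\eta|\le\eta$ on $t_j+E$. These translates are therefore disjoint, and they lie in $[-\tau,2\tau]$. This proves (13).

Let $1\le\tau\le\tau_0$ and $a=\tau\lambda\omega$. By (8), (9) and (12), every $t\in[-\tau,\tau]$ with $\delta(t)>2/n$ satisfies $s(t)\le C(\omega+aM_\tau)$. By (13), these points form a set of measure at most $C\tau(\omega/M_\tau+a)$. On all of $[-\tau,\tau]$, (7), (9), (12) and $\sqrt n\,a\ge1$ give
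$$
\delta(t)\le\min(1,C\sqrt n\,aM_\tau).
$$
Consequently,
$$
\int_{-\tau}^{\tau}\delta(t)\,dt\le\frac{4\tau}n+C\tau a(\sqrt n\,\omega+1)\le\frac{C\tau^2\lambda^2}{\sqrt n}.
$$
There are at most $C\lambda$ values $\tau=1,2,4,\dots$ not exceeding $\tau_0$. Summing over them bounds the part of (6) with $|t|\le\tau_0/2$ by $C\lambda^3/\sqrt n$. The remaining part is at most $4/\tau_0\le C\omega$. This proves (6). ∎

### 6.3 Proof of Theorem 2

Put $\theta=\varepsilon N/\{\alpha^2(N-n)\}$. We may assume that $\theta\le1/64$, since otherwise the claim is trivial.

Let $\nu$ be a finitely supported prior on $\mathcal A(G,\varepsilon)$. Write $dP/dG=1+f_P$ and
$$
L_j=\sum_P\nu(P)(1+f_P)^{\otimes j}.
$$
Then $L_j=L_{j-1}\{1+\bar f(y_j)\}$, where $\bar f$ is a convex combination of the $f_P$ with weights depending on $y_1,\dots,y_{j-1}$. In particular, $\bar f\in W_{\ge3}$, $\bar f\ge-1$ and $\|\bar f\|\le\varepsilon$.

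For $c\ge0$, decompose $F=L_j\wedge c$ as
$$
F=L_{j-1}\wedge c+1_{\{L_{j-1}\le c\}}L_{j-1}\bar f(y_j)-J,
\qquad
J=\begin{cases}(L_j-c)_+,&L_{j-1}\le c,\\(c-L_j)_+,&L_{j-1}>c.\end{cases}
$$
Because $1+\bar f\ge0$, we have in both cases
$$
0\le J\le c|\bar f(y_j)|,\qquad|F-L_{j-1}\wedge c|\le c|\bar f(y_j)|.
$$
It follows that $\|F-\mathbb E_jF\|\le c\varepsilon$. Since $\bar f\in W_{\ge3}$, we also have $K_jF=-K_jJ$ and
$$
\mathbb EJ=b_j(c):=\mathbb E(L_{j-1}\wedge c)-\mathbb E(L_j\wedge c).
$$
For a function $g$ of one observation, (2) with $p=4$, duality and Hölder's inequality give
$$
\|Kg\|^2\le9\|g\|_{L^{4/3}}^2\le9\|g\|_{L^1}\|g\|.
$$
Applying this to $J$ as a function of $y_j$, and integrating out the other variables, we get $\|K_jF\|^2\le9c\varepsilon b_j(c)$.

Put $D_j(c)=\Pi_j(L_j\wedge c)-\mathbb E(L_j\wedge c)$. Since $F$ is symmetric, Lemma 1(a) yields
$$
\|D_j(c)\|^2\le18jc\varepsilon\,b_j(c)+450c^2\varepsilon^2.
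$$
The $b_j(c)$ are nonnegative, and their sum telescopes to at most $1$. Hence some $j\in\{n+1,\dots,N\}$ satisfies
$$
\int_0^{1/\alpha}c\,b_j(c)\,dc\le\frac1{2\alpha^2(N-n)}.
$$
For this $j$,
$$
\int_0^{1/\alpha}\|D_j(c)\|^2\,dc\le9\theta+150\theta^2\le11.4\,\theta.
$$
The function $D_j$ vanishes at $0$ and is $1$-Lipschitz, so $|D_j(c)|^3\le3\int_0^cD_j^2$. By Jensen's inequality,
$$
\mathbb E\sup_{c\le1/\alpha}|D_j(c)|\le(34.2\,\theta)^{1/3}\le3.25\,\theta^{1/3}.
$$
For $c>1/\alpha$, we have $\Pi_j(L_j\wedge c)-\alpha c\le\Pi_jL_j-1$. Lemma 1(b) gives
$$
\mathbb E(\Pi_jL_j-1)_+=\tfrac12\mathbb E|\Pi_jL_j-1|\le10\varepsilon\le0.625\,\theta^{1/3}.
$$
Regard $\varphi$ as a test based on $j$ observations. The two parts of Lemma 2 now provide a rotation test $\varphi'$ on $\mathcal H^j$ with
$$
\mathbb E[L_j\varphi']\ge\mathbb E[L_j\varphi]-4\theta^{1/3}.
$$
Since $\Pi_N=\Pi_N\Pi_j$, it is also a rotation test on $\mathcal H^N$. Thus, for every $\nu$, some rotation test satisfies
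$$
\sum_P\nu(P)(P^N\varphi'-P^n\varphi)\ge-4\theta^{1/3}.
$$

The set $\{\varphi'\in L^2(G^N):0\le\varphi'\le1,\ \Pi_N\varphi'=\alpha\}$ is convex and weakly compact. The left side above is weakly continuous in $\varphi'$, and affine in each of $\varphi'$ and $\nu$. By the minimax theorem [22], a single $\varphi^*$ works for all $\nu$. Finally, take a Borel version with values in $[0,1]$ and set it equal to $\alpha$ on the invariant null set $\{\Pi_N\varphi^*\ne\alpha\}$. ∎

### 6.4 Proof of Theorem 3

If (ii) holds, then $\rho(P,G)^3=\rho(P^3,G^3)=0$ for every $G$, which is (i).

Assume (i), and let $R\in\mathcal O_3$ have no zero entry. We first show that $P^3$ and $RP^3$ are singular. Suppose that they are not.

To each observation $Y_i$ attach the measurements $U_{ik}=\pi_kY_i+Z_{ik}/k$, $k\ge1$, with independent standard Gaussian noises on $\pi_k\mathcal H$. Let $\mu$ be the joint law of observations and measurements when $Y\sim P^3$, and let $\mu'$ be the joint law when $Y\sim RP^3$. These laws are not singular. Since the noise is rotation invariant, $\mu'=R\mu$, where $R$ acts on the index $i$.

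Let $\mathcal F_k$ be generated by the first $k$ measurements of all three observations. Given their values $u=(u_1,u_2,u_3)$, the conditional laws of $Y$ under $\mu$ and $\mu'$ are
$$
\prod_{i=1}^3P_{u_i}\qquad\text{and}\qquad R\prod_{i=1}^3P_{(R^{-1}u)_i}, \tag{14}
$$
respectively. Here $P_{u_i}$ is the posterior distribution of one observation. By Bayes' formula, $P_{u_i}\ll P$.

Let $p$ and $p'$ be the densities of $\mu$ and $\mu'$ with respect to $\bar\mu=(\mu+\mu')/2$. They are functions of $Y$, so the affinity of the two laws in (14) is
$$
\frac{\mathbb E_{\bar\mu}[\sqrt{pp'}\mid\mathcal F_k]}{\sqrt{\mathbb E_{\bar\mu}[p\mid\mathcal F_k]\,\mathbb E_{\bar\mu}[p'\mid\mathcal F_k]}}.
$$
The full sequence of measurements determines $Y$ almost surely. By martingale convergence, this ratio tends to $1$ almost surely on $\{pp'>0\}$, a set of positive measure. Hence the laws in (14) are arbitrarily close in Hellinger distance for suitable $k$ and $u$.

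Lemma 3 then shows that some posterior $P_{u'}$ has $h(P_{u'})<1$. It is therefore not singular to some Gaussian. Since $P_{u'}\ll P$, the same is true of $P$, which contradicts (i).

Now let $R$ be the rotation through one radian about $\mathbf 1$. The entries of $R^k$ are $\frac13+\frac23\cos(k+2\pi l/3)$, $l=0,\pm1$, and none vanishes for $k\ne0$. Thus $P^3$ is singular to every $R^kP^3$ with $k\ne0$. Choose a Borel set $A_0$ with $P^3(A_0)=1$ and $P^3(R^kA_0)=0$ for all $k\ne0$, and put
$$
A=A_0\setminus\bigcup_{k\ne0}R^kA_0 .
$$
Then $P^3(A)=1$, and the sets $R^kA$, $k\in\mathbb Z$, are disjoint. Each $G^3$ gives all of them the same probability, which must be zero. ∎

### 6.5 Proof of Lemma 1

Let $f=\sum_{j\ge3}f_j$ with $f_j\in W_j$, and let $R$ be Haar distributed on $\mathcal O_\ell$. By (1),
$$
\|\Pi_\ell[f(y_1)]\|^2=\sum_{j\ge3}\mathbb E[R_{11}^j]\,\|f_j\|^2.
$$
For $\ell\ge2$, we have $R_{11}=\ell^{-1}+(1-\ell^{-1})\xi$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{\ell-1}$. The variable $\xi$ is symmetric, with $\mathbb E\xi^2=1/(\ell-1)$ and $\mathbb E\xi^4=3/(\ell^2-1)$. Therefore
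$$
\mathbb ER_{11}^3=\frac{3\ell-2}{\ell^3},\qquad
\mathbb ER_{11}^4=\frac{1+6(\ell-1)+3(\ell-1)^3/(\ell+1)}{\ell^4}.
$$
Both are at most $3/\ell^2$, and $|R_{11}|^j\le R_{11}^4$ for $j\ge4$. Hence $f\mapsto\Pi_\ell[f(y_1)]$ has norm at most $\sqrt3/\ell$ on $W_{\ge3}$. This is also true for $\ell=1$.

Let $A\subset\{1,\dots,n\}$ have $k\ge1$ elements. Suppose that $F_A$ depends only on $(y_i)_{i\in A}$ and lies in $W_{\ge3}$ in each of these variables. Choose $k$ disjoint blocks of size $\ell=\lfloor n/k\rfloor\ge n/(2k)$, each containing one element of $A$. Averaging over rotations within the blocks acts on $F_A$ as the tensor product of $k$ copies of the map above. Thus
$$
\|\Pi_nF_A\|\le(\sqrt{12}\,k/n)^k\|F_A\|. \tag{15}
$$

For (b), expand the product and use $\binom nk\le(en/k)^k$:
$$
\|\Pi_n(1+f)^{\otimes n}-1\|\le\sum_{k\ge1}(e\sqrt{12}\,\|f\|)^k\le\sum_{k\ge1}(10\|f\|)^k\le20\|f\|.
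$$

For (a), decompose $F$ orthogonally as
$$
F=\mathbb EF+F'+\sum_{A\ne\emptyset}F_A,\qquad F'=F-\prod_i(I-K_i)F,
$$
with $F_A$ as above. Since the projections commute,
$$
\|F'\|^2\le\sum_i\|K_iF\|^2,\qquad\sum_A|A|\,\|F_A\|^2\le\sum_i\|F-\mathbb E_iF\|^2.
$$
Let $S_1$ and $S_2$ be the parts of $\sum_A|A|\,\|F_A\|^2$ with $|A|\le n/66$ and $|A|>n/66$. We have
$$
\sum_{1\le k\le n/66}\binom nk\Big(\frac{12k^2}{n^2}\Big)^k
\le\sum_{1\le k\le n/66}\Big(\frac{33k}n\Big)^k
\le\frac{33}n\sum_{k\ge1}k2^{1-k}=\frac{132}n.
$$
By (15) and the Cauchy–Schwarz inequality, the small sets contribute at most $\sqrt{132S_1/n}$ to $\|\Pi_nF-\mathbb EF\|$. Since the $F_A$ are orthogonal and $\Pi_n$ is a contraction, the large sets contribute at most $\sqrt{66S_2/n}$. The sum is at most $\sqrt{198(S_1+S_2)/n}$, and $\sqrt{198}<15$. ∎

### 6.6 Proof of Lemma 2

The first assertion follows from $L(1-\varphi)+c\varphi\ge L\wedge c$.

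For the second, we apply the Neyman–Pearson construction on each orbit. Fix a finite Borel version of $L$, and put
$$
c(y)=\inf\{c\ge0:\Pi_n1_{\{L>c\}}(y)\le\alpha\}.
$$
This function is finite, Borel and invariant. Let $\varphi'=1$ where $L(y)>c(y)$ and $\varphi'=0$ where $L(y)<c(y)$. On the remaining part of each orbit, give $\varphi'$ the constant value that makes $\Pi_n\varphi'=\alpha$. Then
$$
L(1-\varphi')+c(y)\varphi'=L\wedge c(y).
$$
Averaging over orbits and integrating gives the required bound. The last inequality follows from $L\wedge c\le\sqrt{cL}$ and $\sup_c(x\sqrt c-\alpha c)=x^2/(4\alpha)$ for $x\ge0$. ∎

### 6.7 Proof of Lemma 3

We combine a local expansion, as in [9], with a continuity argument of the kind used in [6, 23]. The details are given because Theorem 3 needs unequal factors and a single rotation.

Put $\eta=H(R\mathbf P,\mathbf Q)$. We may assume that $\eta<\kappa^2/20$. Fix $k$, project all six factors by $\pi_k$, and convolve each with $N(0,tI)$, $t>0$. Call the resulting products $\mathbf P_t$ and $\mathbf Q_t$. These operations commute with $R$ and do not increase $H$, so $H(R\mathbf P_t,\mathbf Q_t)\le\eta$. Define $g(t)\ge0$ by
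$$
g(t)^2=1-\max_{m_1,m_2,m_3,\Sigma}\rho\Big(\mathbf P_t,\prod_iN(m_i,\Sigma)\Big)^2.
$$
The maximum is attained at a nondegenerate $\Sigma$, as in Section 6.2. The function $g$ is continuous, because $t\mapsto\mathbf P_t$ is continuous in $H$. Also $g(t)\to0$ as $t\to\infty$, because $H(\mathbf P_t,N(0,tI)^3)\to0$.

Fix $t$ and write $g=g(t)$. We may translate the factors and apply a common linear map, with the corresponding change of $\mathbf Q_t$, so that the maximizer is $G^3$ with $G=N(0,I)$. Let $\Psi$ and $\Psi'$ be the square roots of the densities of $\mathbf P_t$ and $\mathbf Q_t$ with respect to $G^3$. Then $\|\Psi\circ R^{-1}-\Psi'\|\le\eta$.

Let $\mathcal L$ be the space of sums of functions of one observation. Write
$$
\Psi=\mathbb E\Psi+f+\zeta,\qquad f=\sum_if_i(y_i),
$$
with centered $f_i$ and $\zeta\perp\mathcal L$. The function $\Psi$ is a product of three unit vectors. Consider three independent trials whose success probabilities are the variances of these factors. Then $g^2$ is the probability of at least one success, and $\|\zeta\|^2$ is the probability of at least two. Conditioning on the first success gives $\|\zeta\|\le g^2$. Hence $\|f\|\ge g\sqrt{1-g^2}$. The distance of $\Psi'$ from the constants is at most $g+\eta$, so the same argument gives
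$$
\operatorname{dist}(\Psi',\mathcal L)\le(g+\eta)^2.
$$

Let $f_{ij}$ be the component of $f_i$ in $W_j$. The first-order conditions at the maximizer are $f_{i1}=0$ for each $i$ and $\sum_if_{i2}=0$. By (1), the projection of $f\circ R^{-1}$ onto $\mathcal L$ has components $\sum_iR_{li}^jf_{ij}(y_l)$.

For $j\ge3$, the absolute row and column sums of the matrix with entries $R_{li}^j$ are at most $\max|R_{li}|\le\sqrt{1-\kappa^2}$. For $j=2$, we may subtract $\kappa^2$ from every entry, which leaves a nonnegative matrix with row and column sums $1-3\kappa^2$. The projection therefore has norm at most $\sqrt{1-\kappa^2}\,\|f\|$. Thus $\operatorname{dist}(f\circ R^{-1},\mathcal L)\ge\kappa\|f\|$, and
$$
\kappa g\sqrt{1-g^2}-g^2\le\eta+(g+\eta)^2.
$$
If $g\le\kappa/8$, the left side is at least $0.86\kappa g$ and the right side is at most $1.18\eta+0.18\kappa g$. Hence $g\le2\eta/\kappa<\kappa/10$.

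It follows that $g(t)$ never equals $\kappa/8$. Since $g$ is continuous and tends to zero, $g(t)\le2\eta/\kappa$ for all $t>0$. Taking $t=k^{-2}$ gives $h((P_1)_{(k)})\le2\eta/\kappa$, and Lemma 4 completes the proof. ∎

### 6.8 Proof of Lemma 4

Let $\varphi$ be a rotation test on $(\pi_k\mathcal H)^n$. Since independent standard Gaussian noises are rotation invariant, averaging $\varphi((\pi_ky_i+Z_{ik}/k)_i)$ over the noise gives a rotation test on $\mathcal H^n$. Its power at $P$ is $P_{(k)}^n\varphi$. This proves the first assertion.

Identify $\mathcal H$ with a subspace of $\mathbb R^{\mathbb N}$ through the basis. Then $P_{(k)}\to P$ weakly. We have
$$
\rho(P,G)=\tfrac12\inf_g\{Pg+G(1/g)\},
$$
where $g$ ranges over positive continuous functions bounded away from $0$ and $\infty$. By the Neyman–Pearson lemma,
$$
1-\beta_n(P|G)=\max_{0\le c\le1/\alpha}\Big[\inf_\varphi\{P^n(1-\varphi)+c\,G^n\varphi\}-\alpha c\Big]\le\frac{\rho(P,G)^{2n}}{4\alpha},
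$$
where $\varphi$ may be restricted to continuous tests. Thus $\rho(P,G)$ and $1-\beta_n(P|G)$ are jointly upper semicontinuous under weak convergence.

In either of the two remaining assertions, we may assume that the lower limit is less than $1$. Choose Gaussians $G_k$ that attain it along a subsequence. In both cases, $\rho(P_{(k)},G_k)$ is bounded away from zero. For each coordinate, tightness of $P_{(k)}$ then gives a bounded interval whose $G_k$-probability is bounded away from zero. Hence the mean and variance of that coordinate are bounded.

A further subsequence of $G_k$ therefore converges weakly to a Gaussian distribution $G$ on $\mathbb R^{\mathbb N}$. By semicontinuity, $\rho(P,G)>0$, so $G(\mathcal H)>0$. A Borel linear subspace has Gaussian measure $0$ or $1$ (Section 2.5 of [2]), so $G\in\mathcal N$. Semicontinuity now gives the assertion. ∎

### 6.9 Proof of Proposition 1

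Let $G=N(0,1)$. For large $n$, choose an interval $I_n$ with left endpoint $1$ and
$$
G(I_n)=p_n=1-\alpha^{1/n}\sim n^{-1}\log(1/\alpha).
$$
Let $P_n=G(\,\cdot\mid I_n^c)$, and let $A_n$ be the event that no observation falls in $I_n$. Then $G^n(A_n)=\alpha$ and $P_n^n=G^n(\,\cdot\mid A_n)$. Constants in this proof may depend on $\alpha$.

Put $Z=n^{-1/2}\sum_iY_i$. Exactness under all $N(m,1)$ gives $\mathbb E[(\varphi_n-\alpha)e^{zZ}]=0$ for real $z$, and hence for $z=i$. Since $\varphi_n$ and $1_{A_n}$ have the same mean,
$$
2\alpha(1-P_n^n\varphi_n)=\mathbb E|1_{A_n}-\varphi_n|
\ge|\mathbb E[(1_{A_n}-\alpha)e^{iZ}]|
=\alpha\,|P_n^ne^{iZ}-e^{-1/2}|.
$$
The length of $I_n$ is $O(1/n)$, so
$$
\int e^{iy/\sqrt n}\,dP_n(y)=e^{-1/(2n)}\{1-ip_n/\sqrt n+O(n^{-2})\}.
$$
Taking $n$th powers, we obtain
$$
\liminf_n\sqrt n\,(1-P_n^n\varphi_n)\ge\frac{\log(1/\alpha)}{2\sqrt e}.
$$

It remains to show that $1-\beta_n(P_n|G_n)=o(n^{-1/2})$ for every sequence of Gaussians $G_n$. Degenerate ones are singular to $P_n$ and can be ignored. Put $r_n=H(G_n,G)$ and $\Lambda_n=dG_n^n/dG^n$.

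When $r_n$ is small, the parameters of $G_n$ are within $O(r_n)$ of those of $G$, so $|G_n(I_n)-p_n|\le Cr_n/n$. Hence, for all values of $r_n$,
$$
x_n:=(G_n^n(A_n)-\alpha)_+\le Cr_n.
$$
Suppose that $M>0$ satisfies
$$
G_n^n(A_n\cap\{\Lambda_n>M\})\ge x_n. \tag{16}
$$
Remove from the rejection region $A_n$ a part of $\{\Lambda_n>M\}$ of $G_n^n$-probability $x_n$. This gives a test of level $\alpha$ under $G_n$, and
$$
1-\beta_n(P_n|G_n)\le\frac{x_n}{\alpha M}\le\frac{Cr_n}M.
$$
Passing to subsequences, we may assume that $\sqrt n\,r_n\to r\in[0,\infty]$.

If $r=0$, then $G_n^n-G^n\to0$ in total variation. So (16) eventually holds with $M=1/2$, and the bound is $o(n^{-1/2})$.

If $0<r<\infty$, local asymptotic normality shows that $\log\Lambda_n$ has a nondegenerate normal limit under $G^n$. It has the same limit under $P_n^n$, because redrawing from $P_n$ the $O_p(1)$ observations that fall in $I_n$ changes it by $o_p(1)$. The left side of (16) is at least $M\alpha P_n^n(\Lambda_n>M)$. Thus (16) eventually holds for every fixed $M$, and we let $M\to\infty$.

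If $r=\infty$, take $M=\alpha^2\rho(G_n,G)^{-2n}$. Then
$$
G_n^n(\Lambda_n\le M)\le\sqrt M\,\rho(G_n,G)^n=\alpha,
$$
so (16) holds. The bound becomes $Cr_ne^{-nr_n^2}=o(n^{-1/2})$. ∎

### 6.10 Proof of Proposition 2

The density of $R_1Y$ with respect to $G^n$ is $\Pi_n(1+f)^{\otimes n}$, so the first assertion is Lemma 1(b). In particular, this density has $L^2$ norm at most $\sqrt2$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(T(R_bY)>t)\le\sqrt{2G^n(T>t)}.
$$
If $T(Y)>t$ and $\widehat p>\alpha$, then $T(R_bY)>t$ for at least $\lfloor\alpha(B+1)\rfloor\ge\alpha B/2$ indices $b$. By Markov's inequality, this has probability at most $2\sqrt{2G^n(T>t)}/\alpha$, which proves the second assertion. ∎
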